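# Cores of the Infinite Chase – Classifying the Existence of Strong and Weak Core Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge base of existential rules with a finite universal model has a canonical one without redundancies, its core. If all universal models are infinite, a core need not exist, and the definition splits in two. In a *weak* core every endomorphism is an embedding, and in a *strong* core every endomorphism is an automorphism. We determine how hard it is to tell whether a disjunction-free knowledge base has a universal model of either kind. For strong cores, the problem is $\Pi^1_1$-complete in general but decidable for weakly frontier-guarded rules. In the decidable case, whenever the strong core exists, we compute a description of it by finite automata and decide its monadic second-order theory. For weak cores, the problem is $\Sigma^1_2$-complete, and this holds already for linear rules with constants.

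## 1 Introduction

The chase turns a database and a set of existential rules into a universal model. This model usually contains redundant parts, which depend on the chase variant and on the order of rule applications. Cores remove this dependence. The following example shows what can happen to them when the chase does not terminate.

**Example 1.** Take the database $\{S(a)\}$ and the rules

$$
\begin{aligned}
\rho_1&: S(x)\to\exists z.\,P(z) & \rho_2&: P(x)\to\exists z.\,E(x,z)\land P(z)\\
\rho_3&: E(x,y)\to\exists z.\,E(z,x) & \rho_4&: E(x,y)\to P(x).
\end{aligned}
$$

With $\rho_1$ and $\rho_2$, the chase adds a one-way infinite path of $P$-terms. Its endomorphisms are the shifts along the path, so it is a weak core but not a strong core.

Adding $\rho_3$, we obtain a universal model with a two-way infinite path whose right half is labelled $P$. A shift to the right now creates $P$-facts, so this model is not even a weak core.

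Adding $\rho_4$ as well, the whole path is labelled $P$, and we have a strong core.

We call a universal model that is a weak or strong core a *weak* or *strong core model*.

### 1.1 Known Properties of Cores

Finite cores are well understood. They are the preferred solutions in data exchange (Fagin, Kolaitis, and Popa 2005). The core chase finds one exactly when a finite universal model exists (Deutsch, Nash, and Remmel 2008), and for guarded rules this condition is decidable (Hernich 2012).

On infinite structures, the usual definitions of a core are no longer equivalent (Bauslaugh 1995). Carral et al. (2018) show that a knowledge base may have no universal model that is a core. Their stable chase, like the treatment of the infinite core chase by Baget, Mugnier, and Rudolph (2023), preserves query answers but gives up universality.

Some sufficient conditions are known. Possibly infinite core models have been constructed for Horn description logics (Oudshoorn, Ortiz, and Šimkus 2025). For general rules, Krötzsch (2020) shows that a chase without *alternative matches* yields a weak core. While formalizing this theorem in Lean, Gerlach (2026) separates weak from strong cores and proves that such a chase yields a strong one.

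### 1.2 The Need for an Exact Criterion

Cores give a meaning to negation in queries (Ellmauthaler, Krötzsch, and Mennicke 2022) and in rules (Krötzsch 2020; Küchenmeister et al. 2026). Guarded rules are used because they allow reasoning over infinite models. To combine the two, we need to know whether an infinite core model exists and how to query it.

Neither the core chase nor alternative matches answer this. The four rules of Example 1 have a strong core model but no finite universal model. Moreover, every chase has an alternative match, because the null introduced by $\rho_1$ can be replaced by its successor.

Gerlach's theorem also raises the question of how much the choice between weak and strong cores matters. We show that it decides whether an algorithm exists.

### 1.3 Our Contribution – A Classification

We consider rules without disjunction or equality. As in Gerlach's library, rules may have constants and several head atoms. The complexity of deciding whether a given knowledge base has a core model is as follows.

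| Rules | Strong core model | Weak core model |
|---|---|---|
| linear, guarded, or (weakly) frontier-guarded | decidable | $\Sigma^1_2$-complete |
| arbitrary | $\Pi^1_1$-complete | $\Sigma^1_2$-complete |

For comparison, termination of all restricted chase sequences is $\Pi^1_1$-complete (Carral et al. 2025). In detail, we prove the following results.

- If a strong core model exists, a greedy but non-effective construction extracts it from any chase (Section 3).
- Existence of a strong core model is $\Pi^1_1$-complete, even for a fixed rule set (Section 4).
- For weakly frontier-guarded rules, existence is decidable, and so are monadic second-order queries over the strong core model when it exists (Section 5).
- Existence of a weak core model is $\Sigma^1_2$-complete, even for linear rules over a fixed set of predicates (Section 6).

Remarks collect the main consequences. The proofs have not been machine-checked.

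## 2 Fact Sets, Rules, and Cores

A *term* is a constant or a null, both drawn from countably infinite sets. We write $\mathrm{tm}(F)$ for the terms of a fact set $F$. A *rule* $\rho$ has the form $\mathrm{body}(\rho)\to\exists\vec z.\,\mathrm{head}(\rho)$, with function-free conjunctions of atoms on both sides. Its *frontier* $\mathrm{fr}(\rho)$ consists of the variables shared by body and head. The rule is *linear* if its body is one atom. A *match* of a conjunction in $F$ is a substitution sending all its atoms into $F$.

A *knowledge base* $K=\langle R,D\rangle$ consists of a finite rule set and a finite fact set without nulls. A *model* of $K$ is a fact set containing $D$ in which every body match extends to a match of the corresponding head.

A *homomorphism* $h:F\to G$ is a map from $\mathrm{tm}(F)$ to $\mathrm{tm}(G)$ that fixes constants and satisfies $h(F)\subseteq G$. We write $F\to G$ if one exists. A model is *universal* if it has a homomorphism to every model.

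The homomorphism $h$ is *strong* if $h(\alpha)\in G$ implies $\alpha\in F$ for all facts $\alpha$ over $\mathrm{tm}(F)$. It is an *embedding* if it is strong and injective. If $g\circ h$ is an embedding, then so is $h$. Homomorphically equivalent fact sets contain the same constants. Between such sets, $h:F\to G$ is therefore an isomorphism exactly if it is injective and $h(F)=G$.

**Definition 1.** A fact set is a *weak core* if all its endomorphisms are embeddings, and a *strong core* if they are all automorphisms.

**Lemma 1.** *Let $U$ be a universal model of $K$, and let $C$ be a strong core with $C\to U\to C$.*

1. *There are a copy $C'\subseteq U$ of $C$ and a* retraction *$r:U\to C'$, that is, a homomorphism fixing $\mathrm{tm}(C')$.*
2. *$C$ is a strong core model of $K$.*
3. *Every weak core model of $K$ is isomorphic to $C$.*

*Proof.* Take $f:C\to U$ and $g:U\to C$. Since $gf$ is an automorphism, we may replace $g$ by $(gf)^{-1}g$ and assume $gf=\mathrm{id}$. Then $C'=f(C)$ and $r=fg$ show (1).

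For (2), let $\mu$ be a body match in $C$. Extend $f\mu$ to a head match in $U$ and apply $g$. This extends $\mu$ to a head match in $C$. Also $D=g(D)\subseteq C$. So $C$ is a model, and it is universal because $C\to U$.

For (3), let $U$ be the weak core model. Then $fg$ is an embedding, so $g$ is injective. Moreover, $g(U)=C$. ∎

A *chase* of $K$ is a sequence $D=F_0\subseteq F_1\subseteq\cdots$ whose union $A$ is a model. Each step either changes nothing or adds the head of a rule for a body match in $F_n$, with fresh nulls for the existential variables. This covers the Skolem chase, the restricted chase, and all obsolescence conditions of Gerlach (2026). The next lemma is standard; compare Remark 5 of that paper.

**Lemma 2.** *Every homomorphism from $F_n$ to a model $M$ extends to a homomorphism $A\to M$. In particular, $A$ is universal.*

*Proof.* At each later step, the image of the body match extends to a head match in $M$. Send the fresh nulls to the witnesses of this match, and take the union over all steps. ∎

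## 3 Settling the Chase yields the Strong Core

Fix a chase $F_0,F_1,\dots$ with result $A$. We allow the chase to introduce redundant terms, and move these terms to places where every further move can be undone.

**Definition 2.** A finite set $S\subseteq\mathrm{tm}(A)$ is *settled* if, for every endomorphism $e$ of $A$, there is an endomorphism $e'$ of $A$ such that $e'e$ is the identity on $S$. A homomorphism $p:F_n\to A$ is *settled* if $p(\mathrm{tm}(F_n))$ is settled.

A *settling sequence* consists of settled homomorphisms $p_n:F_n\to A$ for $n\ge0$, each extending the previous one. Its *result* is $\bigcup_n p_n(F_n)$.

The identity on $D$ is always settled. The construction resembles that of atomic models from isolated types, and the use of maximal types in the theory of $\omega$-categorical cores (Bodirsky 2007).

**Theorem 1.** *Suppose that $K$ has a strong core model $C$. Then every settled homomorphism $F_n\to A$ extends to a settled homomorphism $F_{n+1}\to A$, and the result of every settling sequence is isomorphic to $C$.*

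*Proof.* By Lemma 1, assume $C\subseteq A$ with a retraction $r$. We start with two observations.

First, every finite $S\subseteq\mathrm{tm}(C)$ is settled. Given $e$, the map $re$ restricts to an automorphism $\alpha$ of $C$, and we take $e'=\alpha^{-1}r$.

Second, if $S$ is settled and $e$ is an endomorphism, then $e(S)$ is settled. Given an endomorphism $d$, choose $d'$ such that $d'de$ is the identity on $S$. Then $(ed')d$ is the identity on $e(S)$.

Now let $p:F_n\to A$ be settled. By Lemma 2, it extends to an endomorphism $e$. Choose $e'$ such that $e'r$ is the identity on $p(\mathrm{tm}(F_n))$. The restriction of $e're$ to $F_{n+1}$ extends $p$, and it is settled by the two observations.

Finally, let $h$ be the union of a settling sequence, with result $M=h(A)$. Since $rh$ restricts to an automorphism of $C$, we have $r(M)=C$. Any two terms of $M$ lie in a common settled set, so $r$ is injective on $\mathrm{tm}(M)$. Hence $r$ restricts to an isomorphism $M\to C$. ∎

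**Remark 1.** Without alternative matches, $A$ is itself a strong core by Gerlach's theorem, and the inclusions $F_n\subseteq A$ form a settling sequence. Theorem 1 also reaches all other strong core models, including that of Example 1.

## 4 Strong Cores and Well-Orders

Read literally, "there is a model all of whose endomorphisms are automorphisms" is a $\Sigma^1_2$ statement. Theorem 1 removes the first quantifier. We show that the second one cannot be removed.

**Theorem 2.** *Deciding whether a knowledge base has a strong core model is $\Pi^1_1$-complete. Hardness holds for a fixed rule set.*

*Proof of membership.* Use a chase that is computable from $K$, such as the breadth-first Skolem chase. For tuples of terms of $A$, write $\vec s\preceq\vec t$ if an endomorphism of $A$ sends $\vec s$ to $\vec t$. By Lemma 2, this holds exactly if some homomorphism $F_n\to F_m$ does so. Thus $\preceq$ is recursively enumerable. The set listed by $\vec s$ is settled exactly if $\vec s\preceq\vec t$ implies $\vec t\preceq\vec s$ for all $\vec t$, which is a $\Pi^0_2$ condition.

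Starting from the identity on $D$, always choose the first settled extension in a fixed enumeration of finite maps. That every step succeeds is an arithmetical statement about $K$. Membership in the result $M$ is also arithmetical, uniformly in $K$.

We claim that $K$ has a strong core model if and only if every step succeeds and $M$ is a strong core. One direction is Theorem 1. The other is Lemma 1(2), since $A\to M\subseteq A$. The condition has one universal quantifier over functions followed by an arithmetical formula, so it is $\Pi^1_1$. ∎

For hardness, we use a classical family of ultrametric spaces. Related connections between well-foundedness and the absence of proper self-embeddings occur for minimal models (Deissler 1977) and for Polish groups (Malicki 2011).

*Proof of hardness.* Kleene–Brouwer orders give a uniformly computable family $(\prec_i)_{i\in\mathbb N}$ of linear orders on $\mathbb N$ such that $\{i\mid{\prec_i}\text{ is a well-order}\}$ is $\Pi^1_1$-complete (Rogers 1967, Chapter 16).

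Let $D_i$ contain $\mathit{Num}(0)$ and a path of length $i$ on other constants, with its own edge predicate and marked endpoints. The rule $\mathit{Num}(x)\to\exists y.\,\mathit{Succ}(x,y)\land\mathit{Num}(y)$ generates a copy of $\mathbb N$. Over this copy, Datalog rules can define any recursively enumerable relation by simulating a counter machine with one predicate per state. Hence a fixed Datalog program can read off $i$ and derive $\mathit{Less}(m,l)$ exactly for $m\prec_i l$. It derives no $\mathit{Num}$ or $\mathit{Succ}$ facts.

Let $N$ be the result of the Skolem chase for these rules. Its only endomorphism is the identity. We write $\prec$ for $\prec_i$ and add four rules with new head predicates:

$$
\begin{aligned}
\mathit{Num}(0)&\to\exists x.\,\mathit{Pt}(x) &&(1)\\
\mathit{Pt}(x)\land\mathit{Num}(l)&\to\exists y.\,\mathit{Pt}(y)\land\mathit{Dist}(l,x,y) &&(2)\\
\mathit{Dist}(l,x,y)&\to\mathit{Dist}(l,y,x) &&(3)\\
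\mathit{Dist}(l,x,y)\land\mathit{Dist}(m,y,z)\land\mathit{Less}(m,l)&\to\mathit{Dist}(l,x,z). &&(4)
\end{aligned}
$$

A *point* is a finite subset of $\mathbb N$, regarded as a new null. For points $x\neq y$, let $d(x,y)$ be the $\prec$-greatest element of the symmetric difference $x\triangle y$. Put

$$U=N\cup\{\mathit{Pt}(x)\mid x\text{ a point}\}\cup\{\mathit{Dist}(d(x,y),x,y)\mid x\neq y\text{ points}\}.$$

This is a model: $x\triangle\{l\}$ is a witness for (2), and (4) follows from $x\triangle z=(x\triangle y)\triangle(y\triangle z)$.

*$U$ is universal.* Given a model $M$, take $g:N\to M$ and let $g(\emptyset)$ be a witness for (1). For a nonempty point $x$ with $\prec$-least element $m$, let $g(x)$ be a witness for (2) applied to $g(x\setminus\{m\})$ and $g(m)$.

Consider points $x\neq y$ with $l=d(x,y)$. By (3), we may assume $l\in y$. Let $p$ be their common part above $l$. By construction, $M$ contains $\mathit{Dist}(g(l),g(p),g(p\cup\{l\}))$. We obtain $x$ from $p$, and $y$ from $p\cup\{l\}$, by adding elements below $l$ in decreasing order. Applying (3) and (4) at each addition gives $\mathit{Dist}(g(l),g(x),g(y))\in M$.

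*$U$ is a weak core.* Its endomorphisms fix $N$ and correspond exactly to the *isometries*, the injective maps on points that preserve $d$. These are embeddings. By Lemma 1(3), a strong core model therefore exists if and only if every isometry is surjective.

*Suppose that $\prec$ is a well-order.* Assume that an isometry $h$ misses a point $y$. Choose $x$ such that $l=d(h(x),y)$ is least. Both $y$ and $h(x\triangle\{l\})$ differ from $h(x)$ at $l$ and agree with it above $l$. Hence $d(h(x\triangle\{l\}),y)\prec l$, a contradiction.

*Suppose that $\prec$ is not a well-order.* Let $I$ be the set of elements of an infinite decreasing sequence. For every point $x$, the set $x\triangle I$ has a greatest element $m(x)$. Define

$$h(x)=\{m(x)\}\cup\{k\in x\mid k\prec m(x)\}.$$

Recall that $x\triangle y=(x\triangle I)\triangle(y\triangle I)$. If $m(x)=m(y)$, then this set lies strictly below $m(x)$, and $h(x)\triangle h(y)=x\triangle y$. If $m(y)\prec m(x)$, then both $x\triangle y$ and $h(x)\triangle h(y)$ have greatest element $m(x)$. So $h$ is an isometry, and it misses $\emptyset$. ∎

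**Remark 2.** A condition of the form "some chase has a certain arithmetical property" is $\Sigma^1_1$. Avoiding alternative matches has this form. By Theorem 2, no condition of this form characterizes the existence of strong core models for arbitrary rules.

## 5 Deciding Strong Cores for Guarded Rules

We use the following class of rule sets (Baget et al. 2011a). The *affected* predicate positions form the least set containing every head position that holds either an existential variable or a frontier variable whose body occurrences are all at affected positions. A rule set is *weakly frontier-guarded* if, in each rule, the frontier variables whose body occurrences are all affected occur together in one body atom. This includes linear, guarded, and frontier-guarded rule sets.

**Theorem 3.** *For weakly frontier-guarded knowledge bases, it is decidable whether a strong core model exists. If it does, one can compute a description of it by finite automata and decide which monadic second-order (MSO) sentences hold in it.*

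Universal models of such rules are tree-like, which suggests using MSO on trees. The obstacle is that being a core is a statement about functions, whereas MSO only quantifies over sets. We will use MSO to find a single regular candidate, and then use its regularity to test it.

### 5.1 Minimal Images

Call $M\subseteq U$ a *minimal image* of $U$ if $U\to M$, but $U\not\to M'$ for all $M'\subsetneq M$.

**Lemma 3.** *Let $U$ be a universal model of $K$.*

1. *If $K$ has a strong core model $C$, then $U$ has a minimal image, and every minimal image is isomorphic to $C$.*
2. *A minimal image $M$ is a strong core model if and only if every homomorphism $U\to M$ is injective on $\mathrm{tm}(M)$.*

*Proof.* (1) Assume $C\subseteq U$ with a retraction $r$. Every homomorphism $U\to C$ restricts to an automorphism of $C$, so $C$ is a minimal image. Let $M$ be any minimal image, and take $k:U\to M$. As $rk$ restricts to an automorphism of $C$, the map $k$ is injective on $\mathrm{tm}(C)$. As $kr$ maps $U$ into $k(C)\subseteq M$, minimality gives $k(C)=M$.

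(2) Necessity is clear. For sufficiency, consider any $h:U\to M$. The map $hh$ sends $U$ into $h(M)\subseteq M$, so $h(M)=M$. Being injective on $\mathrm{tm}(M)$, the map $h$ restricts to an automorphism of $M$. If $e$ is an endomorphism of $M$, the same holds for $eh$, and so $e$ is an automorphism. Now apply Lemma 1(2). ∎

**Example 2.** The injectivity test is needed. Take the database $\{S(a)\}$ and the guarded rules

$$
\begin{aligned}
S(x)&\to\exists y,u.\,P_1(y,u)\land P_2(y,u)\\
P_1(x,u)\land P_2(x,u)&\to\exists y,u'.\,E(x,y)\land P_1(y,u')\land P_2(y,u')\\
E(x,y)&\to\exists z,u,u'.\,E(z,x)\land P_1(z,u)\land P_2(z,u').
\end{aligned}
$$

A universal model adds a two-way infinite path. Each path term has one $P_1$-neighbor and one $P_2$-neighbor, and the two coincide exactly on the right half. The endomorphisms are the shifts to the right. They all hit every fact, so the model is its own minimal image. But no proper shift is injective, so there is no strong core model.

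### 5.2 The Chase as a Regular Tree

Fix a weakly frontier-guarded $K=\langle R,D\rangle$. We arrange rule applications in a tree, following the idea of greedy derivations (Baget et al. 2011b).

A *letter* is a pair $(\rho,\pi)$, where $\rho\in R$ and $\pi$ maps $\mathrm{fr}(\rho)$ to constants of $K$ and variables of $R$. Let $\Lambda$ be the finite set of letters. We define *well-formed* words $w\in\Lambda^*$, each with a rule $\rho_w$ and a substitution $\sigma_w$ on the head variables of $\rho_w$. Substitutions fix constants.

- The empty word $\varepsilon$ is well-formed. Its rule is a dummy rule with head $D$, and $\sigma_\varepsilon$ is empty.
- The word $w=u(\rho,\pi)$ is well-formed if $u$ is and all variables in the range of $\pi$ occur in $\mathrm{head}(\rho_u)$. Then $\rho_w=\rho$. For $y\in\mathrm{fr}(\rho)$, put $\sigma_w(y)=\sigma_u(\pi(y))$. For existential $z$, let $\sigma_w(z)$ be a new null $n_{w,z}$.

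Let $T\subseteq\Lambda^*$ and the fact set $B$ be least such that:

- $\varepsilon\in T$;
- $\sigma_w(\mathrm{head}(\rho_w))\subseteq B$ for all $w\in T$;
- if $u\in T$, the word $w=u(\rho,\pi)$ is well-formed, and some match of $\mathrm{body}(\rho)$ in $B$ agrees with $\sigma_w$ on $\mathrm{fr}(\rho)$, then $w\in T$.

**Lemma 4.** *For every $\rho\in R$ and every match $\mu$ of $\mathrm{body}(\rho)$ in $B$, there is $v\in T$ with $\rho_v=\rho$ such that $\sigma_v$ agrees with $\mu$ on $\mathrm{fr}(\rho)$. Moreover, $B$ is a universal model.*

*Proof.* By induction on the construction, nulls occur in $B$ only at affected positions. So the frontier variables that $\mu$ sends to nulls occur together in one body atom. The image of this atom lies in $\sigma_u(\mathrm{head}(\rho_u))$ for some $u\in T$. If there are no such variables, take $u=\varepsilon$. In both cases, we can choose $\pi$ with $\sigma_u\pi=\mu$ on the frontier, and $v=u(\rho,\pi)$ belongs to $T$.

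It follows that $B$ is a model. Adding the words of $T$ one at a time in a fair order gives a chase with result $B$, so $B$ is universal by Lemma 2. ∎

We use two theorems of Rabin (1969; 1972) on the tree $\Lambda^*$ with its successor functions. First, its MSO theory is decidable. Second, every satisfiable MSO formula with free set variables is satisfied by regular languages, for which automata can be computed. Below, *definable* means definable in this tree by an MSO formula that we can compute. In particular, a language definable without parameters is effectively regular.

Code the null $n_{w,z}$ by $(w,z)$ and the constant $c$ by $(\varepsilon,c)$. The second components come from a finite set, so MSO can quantify over terms and sets of terms. The relation $\sigma_w(x)=t$ is definable, because it is determined by following the maps $\pi$ towards the root, and reachability is definable.

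For each head atom $\alpha$ of each rule $\rho$, including the dummy rule, use a set variable $X_{\rho,\alpha}$ ranging over words with $\rho_w=\rho$. These variables code the fact set $\{\sigma_w(\alpha)\mid w\in X_{\rho,\alpha}\text{ for some }\rho,\alpha\}$. Membership of a fact in a coded set is definable. Hence so are inclusion between coded sets and matches of a given conjunction. Call a fact set *regular* if it has a code consisting of regular languages.

As the least set closed under a definable condition, $T$ is definable and thus regular. Fix a deterministic finite automaton with a partial transition function that has a run exactly on the words of $T$. Let $q_w$ be its state after reading $w$. We assume that every state is reachable and that the state $q=q_w$ determines the rule $\rho_q=\rho_w$.

### 5.3 Describing Homomorphisms by Sets

Let $M\subseteq B$. A *position* is a pair $(q,v)$ of a state and a word $v\in T$ with $\rho_v=\rho_q$. It represents the task of mapping a subtree with state $q$ into $M$, with its frontier sent to the frontier of $v$. The *initial position* is $(q_\varepsilon,\varepsilon)$. A *move* at $(q,v)$ consists of

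- a match $g$ of $\mathrm{head}(\rho_q)$ in $M$ that agrees with $\sigma_v$ on the frontier, and
- for each transition from $q$ to some $q'$ on a letter $(\rho,\pi)$, a *successor* position $(q',v')$ with $\sigma_{v'}=g\pi$ on $\mathrm{fr}(\rho)$.

A *labelling* assigns to every $w\in T$ a position $(q_w,v_w)$ and a move at this position, with match $g_w$, such that the successor for each letter $\lambda$ is the position of $w\lambda$.

**Lemma 5.** *Every labelling defines a homomorphism $h:B\to M$ with $h\sigma_w=g_w$ for all $w\in T$. Every homomorphism $B\to M$ arises in this way.*

*Proof.* Given a labelling, put $h(n_{w,z})=g_w(z)$. We show $h\sigma_w=g_w$ by induction on $w$. On existential variables this is the definition. For $w=u(\rho,\pi)$ and $y\in\mathrm{fr}(\rho)$,

$$h\sigma_w(y)=h\sigma_u\pi(y)=g_u\pi(y)=\sigma_{v_w}(y)=g_w(y).$$

Therefore $h(B)\subseteq M$.

Conversely, given $h$, put $g_w=h\sigma_w$ and $v_\varepsilon=\varepsilon$. For $w\ne\varepsilon$, some body match $\mu$ in $B$ agrees with $\sigma_w$ on the frontier. Then $h\mu$ is a body match in $M\subseteq B$. Lemma 4 provides $v_w$ with the same rule such that $\sigma_{v_w}$ agrees with $h\sigma_w$ on the frontier. If $w=u(\rho,\pi)$, then $h\sigma_w=g_u\pi$ on the frontier, so these choices form a labelling. ∎

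**Lemma 6.** *The property "$M$ is a minimal image of $B$" is definable.*

*Proof.* Call a set of positions *safe* if each member has a move with all successors in the set. The positions used by a labelling form a safe set. Conversely, a safe set containing the initial position yields a labelling, built from the root downwards. By Lemma 5, $B\to M$ holds exactly if such a set exists.

This is definable: a set of positions is one set of words per state, and a move is a tuple of terms and words of bounded length. For minimality, quantify over all coded sets $M'\subsetneq M$. ∎

A position remembers only the state of the source word. It therefore cannot tell whether a source null belongs to an arbitrary set $M$. For regular $M$, it can.

**Lemma 7.** *Given a regular $M\subseteq B$, it is decidable whether every homomorphism $B\to M$ is injective on $\mathrm{tm}(M)$.*

*Proof.* Each language $\{w\mid n_{w,z}\in\mathrm{tm}(M)\}$ is definable and hence regular. Refine the automaton so that $q=q_w$ also determines the set $Z_q=\{z\mid n_{w,z}\in\mathrm{tm}(M)\}$.

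Let $c$ be a term of $M$, and let $P_0$ be the union of all safe sets, which is safe. Let $P_1$ and $P_2$ be the least sets of positions closed under the following condition. A position $(q,v)$ belongs to $P_i$ if it has a move with match $g$ and successors $p_1\in P_{i_1},\dots,p_k\in P_{i_k}$, where $i_j\in\{0,1,2\}$, such that

$$|\{z\in Z_q\mid g(z)=c\}|+i_1+\dots+i_k\ \ge\ i.$$

These sets are definable with parameter $c$. We claim that, for $i\in\{1,2\}$, the initial position lies in $P_i$ exactly if some homomorphism $B\to M$ sends at least $i$ nulls of $M$ to $c$.

If it lies in $P_i$, unfold a finite derivation of this membership along $T$. Wherever the derivation uses $P_0$, continue with moves that stay in $P_0$. This gives a labelling. The nulls counted by the derivation are distinct, since they belong to different words or different variables, and all of them are sent to $c$.

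Conversely, take a labelling for the homomorphism and choose $i$ such nulls. Let $i_w$ count the chosen nulls $n_{u,z}$ for which $w$ is a prefix of $u$. All positions of the labelling lie in $P_0$. By upward induction over the finitely many $w$ with $i_w>0$, the position of $w$ lies in $P_{i_w}$. This proves the claim.

A homomorphism fails to be injective on $\mathrm{tm}(M)$ exactly if it sends two nulls of $M$ to one term, or one null of $M$ to a constant. By the claim, an MSO sentence expresses that this happens for some homomorphism. ∎

*Proof of Theorem 3.* Using Lemma 6, decide whether $B$ has a minimal image. If it has none, reject, which is correct by Lemma 3(1). Otherwise, compute a regular minimal image $M$ by Rabin's second theorem. By Lemma 3(1), $K$ has a strong core model if and only if this particular $M$ is one. Lemmas 3(2) and 7 decide this.

In the positive case, the automata for $M$ describe the strong core model. Its terms and relations are definable, so MSO sentences about it translate into MSO sentences about $\Lambda^*$. ∎

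**Remark 3.** Theorem 3 extends query answering under core semantics to infinite strong core models of weakly frontier-guarded rules, for queries with unrestricted negation. Since finiteness of regular languages is decidable, it also decides whether a finite universal model exists. This recovers the decidability statement of Hernich (2012) for guarded rules, though not his complexity bounds.

## 6 Weak Cores and Counter Automata

The last proof relied on the uniqueness of strong core models to test just one candidate. Weak core models need not be unique, and we now let them encode the choice of an infinite word.

**Theorem 4.** *Deciding whether a knowledge base has a weak core model is $\Sigma^1_2$-complete. Hardness holds for linear rules with constants, a fixed database, and a fixed set of predicates of arity at most five.*

For membership, state that there are a model $W$ and a homomorphism from $W$ to the result of a computable chase such that every endomorphism of $W$ is an embedding. This is a $\Sigma^1_2$ formula.

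For hardness, we use *real-time one-counter Büchi automata*. Such an automaton $\mathcal A$ has finitely many states $Q$, an initial state $q_0$, accepting states $Q_f$, and a counter in $\mathbb N$ that starts at $0$. Each nondeterministic transition reads one letter, tests whether the counter is zero, and changes it by at most one. We write $(p,n)\xrightarrow{a}(q,m)$ for a step. An infinite word is accepted if some run on it visits $Q_f$ infinitely often.

Finkel (2009, Theorem 3.9) proves that, for a fixed finite alphabet $\Omega$, it is $\Pi^1_2$-complete whether such an automaton accepts all of $\Omega^\omega$. We construct a linear knowledge base that has a weak core model exactly if $\mathcal A$ rejects some word. That homomorphisms between chases of linear rules can check computations along synchronized paths is an idea of Jung, Lutz, and Marcinkowski (2022).

### 6.1 The Knowledge Base

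The database is $\{\mathit{Init}(0)\}$, and the states of $\mathcal A$ are further constants. The rules

$$\mathit{Init}(0)\to\exists y,z.\,\mathit{Line}(0,y,z),\qquad \mathit{Line}(x,y,z)\to\exists u.\,\mathit{Line}(y,z,u)$$

generate a copy of $\mathbb N$ with facts $\mathit{Line}(n,n+1,n+2)$. Finitely many Datalog rules, each with body $\mathit{Line}(0,y,z)$ or $\mathit{Line}(x,y,z)$, derive exactly the facts

- $\mathit{Step}_a(0,p,n,q,m)$ for all steps $(p,n)\xrightarrow{a}(q,m)$,
- $\mathit{Tick}(p,n+1,n)$ for all $p\in Q$ and $n\in\mathbb N$,
- $\mathit{Tick}(p,0,n)$ for all $p\in Q_f$ and $n\in\mathbb N$.

For instance, incrementing a positive counter uses $\mathit{Line}(x,y,z)\to\mathit{Step}_a(0,p,y,q,z)$. Let $Z$ be the set of all facts so far, including the database. The remaining rules are:

$$
\begin{aligned}
\mathit{Init}(0)\to{}&\exists v.\,\mathit{Node}(v) &&(5)\\[2pt]
\mathit{Node}(v)\to{}&\exists l,r,s,c,d.\ \mathit{Left}(v,l)\land\mathit{Node}(l)\land\mathit{Start}(l,s,c)\land\mathit{Gen}(v,s,c,d)\\
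&\land\mathit{Right}(v,r)\land\mathit{Node}(r)\land\mathit{Start}(r,q_0,0)\land\mathit{Clash}(r,r)\land\mathit{Own}(v,r) &&(6)\\[2pt]
\mathit{Gen}(v,s,c,d)\to{}&\exists s',c',d',(e_a)_{a\in\Omega}.\ \mathit{Gen}(v,s',c',d')\land\mathit{Tick}(s,d,d')\\
&\land\bigwedge_{a}\big(\mathit{Step}_a(e_a,s,c,s',c')\land\mathit{Own}(v,e_a)\big)\land\bigwedge_{a\ne b}\mathit{Clash}(e_a,e_b) &&(7)\\[2pt]
\mathit{Clash}(x,y)\to{}&\exists v.\,\mathit{Own}(v,x). &&(8)
\end{aligned}
$$

Let $U$ be the result of the Skolem chase without rule (8). It already satisfies (8), so it is a universal model of the whole knowledge base.

Besides $\mathrm{tm}(Z)$, the model $U$ contains a binary tree of *nodes* $v^w$ for $w\in\{0,1\}^*$, with left child $v^{w0}$ and right child $v^{w1}$. For each $w$, it also contains the *ladder of $w$*, with terms $s^w_t,c^w_t,d^w_t,e^w_{t,a}$ for $t\in\mathbb N$ and $a\in\Omega$. This ladder is generated from $v^w$ and attached to the left child by $\mathit{Start}(v^{w0},s^w_0,c^w_0)$. We say that a fact is *created at $w$* if it comes from (6) or (7) with $v\mapsto v^w$.

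An infinite word $X\in\Omega^\omega$ selects the following part of a ladder:

$$L^w_X=\{\mathit{Step}_{X(t)}(e^w_{t,X(t)},s^w_t,c^w_t,s^w_{t+1},c^w_{t+1}),\ \mathit{Tick}(s^w_t,d^w_t,d^w_{t+1})\mid t\in\mathbb N\}.$$

**Lemma 8.**

1. *There is a homomorphism $L^w_X\to U$ sending $(s^w_0,c^w_0)$ to $(q_0,0)$ if and only if $\mathcal A$ accepts $X$.*
2. *The only homomorphism $L^w_X\to U$ sending $s^w_0$ to $s^u_0$ replaces the superscript $w$ by $u$ everywhere.*

*Proof.* (1) A $\mathit{Step}_a$ fact whose second argument is a state belongs to $Z$. By induction, the images of $(s^w_t,c^w_t)$ thus form a run on $X$, and the images of the $\mathit{Tick}$ facts also lie in $Z$. If the run eventually avoided $Q_f$, the images of $d^w_t$ would eventually form an infinite decreasing sequence in $\mathbb N$. So the run is accepting.

Conversely, map $(s^w_t,c^w_t)$ along an accepting run, and map $e^w_{t,X(t)}$ to $0$. Map $d^w_t$ to the least $k\ge0$ such that the state at time $t+k$ is accepting.

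(2) For each $a$, exactly one $\mathit{Step}_a$ fact has second argument $s^u_t$. Exactly one $\mathit{Tick}$ fact has first argument $s^u_t$. The claim follows by induction on $t$. ∎

### 6.2 Weak Core Models are Rejected Words

The idea is that a weak core model has a topmost node. By rule (8), the ladder attached to this node contains at most one letter per time step. If the resulting word is accepted, the node can be moved to a right child, where it gains a $\mathit{Clash}$ fact.

**Lemma 9.** *If $\mathcal A$ rejects some $X\in\Omega^\omega$, then there is a weak core model.*

*Proof.* Let $W$ consist of $Z$, all facts created at words beginning with $0$, and

$$\{\mathit{Node}(v^0),\ \mathit{Start}(v^0,s^\varepsilon_0,c^\varepsilon_0)\}\cup L^\varepsilon_X.$$

These are exactly the facts of $U$ over $\mathrm{tm}(W)$. The node $v^0$ satisfies (5). Every $\mathit{Node}$ or $\mathit{Gen}$ fact of $W$ retains its witnesses for (6) or (7), and every $\mathit{Clash}$ fact retains the $\mathit{Own}$ facts created with it. So $W$ is a model, and it is universal since $W\subseteq U$.

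Let $h$ be an endomorphism of $W$. The $\mathit{Line}$ facts force it to fix $\mathrm{tm}(Z)$. The node $h(v^0)$ cannot be a right child: the only $\mathit{Start}$ fact of a right child ends in $(q_0,0)$, and $X$ would be accepted by Lemma 8(1). Thus $h(v^0)=v^{u0}$ for some $u$.

The $\mathit{Left}$ and $\mathit{Right}$ facts now give $h(v^{0w})=v^{u0w}$ for all $w$. The $\mathit{Start}$ facts give $h(s^w_0)=s^{uw}_0$ for every $s^w_0$ in $W$. Each ladder term of $W$ occurs in some $L^w_Y\subseteq W$. By Lemma 8(2), $h$ therefore prefixes $u$ to all superscripts. In particular, it is injective.

To see that $h$ is strong, let $\alpha$ be a fact over $\mathrm{tm}(W)$ with $h(\alpha)\in W$. If $\alpha$ has only terms of $Z$, then $\alpha=h(\alpha)$. Otherwise, $h(\alpha)$ contains a term whose superscript begins with $u$. This term is not $v^u$, because $v^\varepsilon\notin\mathrm{tm}(W)$. Hence $h(\alpha)$ is created at some word $uw$, and $\alpha$ is the corresponding fact created at $w$. So $\alpha\in U$, and therefore $\alpha\in W$. ∎

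**Lemma 10.** *If $\mathcal A$ accepts every word, then there is no weak core model.*

*Proof.* Suppose that $W$ is a weak core model, and take $g:U\to W$. Every homomorphism $h:W\to U$ is an embedding, because $gh$ is one. Since such a homomorphism exists, we may assume that $W\subseteq U$ and that $W$ contains all facts of $U$ over $\mathrm{tm}(W)$. We construct a homomorphism $h:W\to U$ that is not strong.

By (5), $W$ contains a node. Choose $v^w\in\mathrm{tm}(W)$ with $w$ shortest. If $w=u1$, then $\mathit{Clash}(v^w,v^w)\in W$. The only witness for (8) is $v^u$, which contradicts the choice of $w$. Thus $w=\varepsilon$ or $w=u0$, and $\mathit{Clash}(v^w,v^w)\notin W$.

Let $h$ replace every superscript $wy$ by $1y$. If $w=u0$, we also move the ladder of $u$, as follows. Since $v^u\notin\mathrm{tm}(W)$, the set $W$ has no $\mathit{Gen}$ or $\mathit{Own}$ fact on this ladder. By (8), it has no $\mathit{Clash}$ fact on it either. Hence $W$ contains at most one term $e^u_{t,a}$ for each $t$. Consequently, for some $X\in\Omega^\omega$, all facts of $W$ involving this ladder lie in

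$$L^u_X\cup\{\mathit{Start}(v^w,s^u_0,c^u_0)\}.$$

As $X$ is accepted, we can let $h$ map these ladder terms according to Lemma 8(1). All remaining terms are fixed.

Facts created at $wy$ go to the corresponding facts created at $1y$. The fact $\mathit{Node}(v^w)$ goes to $\mathit{Node}(v^1)$. If $w=u0$, then the facts of $W$ in $L^u_X$ go into $U$, and the displayed $\mathit{Start}$ fact, if present, goes to $\mathit{Start}(v^1,q_0,0)$. No other fact of $W$ contains a moved term. So $h$ is a homomorphism. It is not strong, because it sends $\mathit{Clash}(v^w,v^w)\notin W$ to $\mathit{Clash}(v^1,v^1)\in U$. ∎

The knowledge base is computable from $\mathcal A$. Lemmas 9 and 10 and Finkel's theorem complete the proof of Theorem 4.

**Remark 4.** By the proof of Theorem 2, every strong core model has an arithmetical copy. In contrast, some linear knowledge base has weak core models but no arithmetical one. Otherwise, the quantifier over $W$ in the upper bound could be replaced by a quantifier over arithmetical definitions. This would place the problem in $\Delta^1_2$, contradicting Theorem 4.

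## 7 Concluding Remarks

We have classified the existence of core models for disjunction-free existential rules. For strong cores, the problem is $\Pi^1_1$-complete in general and decidable for weakly frontier-guarded rules, where the core can also be queried. For weak cores, it is $\Sigma^1_2$-complete already for linear rules with constants. The two notions agree on finite models and on chases without alternative matches. Beyond these cases, our results favor strong cores as the basis for a semantics of negation.

Several questions remain. We have not determined the exact complexity of the problem in Theorem 3. We also treat one database at a time, and do not know whether one can decide if a guarded rule set has a strong core model for every database. For disjunctive rules, one first needs a suitable notion of core for universal model sets. Finally, Theorem 1 uses little beyond homomorphism extension, which makes it a natural candidate for formalization in Gerlach's library.
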